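# What Proximity Multipliers Learn in Distributed Constrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents that learn online under time varying constraints and coordinate through the proximity constraints $\|x_i-x_j\|^2\le\gamma$. A saddle point algorithm attaches a multiplier to every link, so it builds a weighted network as it runs. We ask which network this is and how much disagreement it leaves. For arbitrary environments, the previously claimed bounds of order $\sqrt T$ do not hold. With $\gamma=0$, the worst case disagreement and fit have order $T^{3/4}$ and the worst case regret has order $T^{2/3}$. We determine their exact leading constants on every connected graph, and do the same for every power $p>1$ of the distance. In smooth stationary environments in which centralized learning is stable, the multipliers solve a network design problem. For $\gamma=0$ they grow as $t^{1/3}$ along an explicit optimal profile. For small $\gamma>0$ they approach weights that minimize dissipated power for their total weight. Closed form examples include the weights of least total effective resistance and optimal transport flows.

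## I. Introduction

Sensor networks and robot teams often need a common decision although each member sees only its own costs and constraints. The saddle point method of Arrow and Hurwicz [1] suits such problems because its updates are local. When the data vary arbitrarily in continuous time, its centralized version has bounded regret, and its accumulated constraint violation, or fit, is $O(\sqrt T)$ [2].

Paternain, Lee, Zavlanos and Ribeiro [3] distribute this method by means of the proximity constraints $\|x_i-x_j\|^2\le\gamma$ of [4]. An unusual feature of their algorithm is that no mixing weights are prescribed. The multipliers of the proximity constraints play that role. They start at zero and evolve with the disagreement on each link. In this paper we ask what network they build and how well that network enforces agreement.

The bounds of order $\sqrt T$ stated in [3] do not answer this question, because their proof loses a factor $T$ (Remark 1). For stochastic problems in discrete time, [4] bounds the accumulated violation of the proximity constraints by $O(T^{3/4})$. For squared distances and $\gamma=0$, this gives disagreement $O(T^{7/8})$. Later work on adversarial constraints, both distributed [5] and centralized [6], [7], concerns other algorithms in discrete time. We know of no matching lower bound for proximity multipliers and no description of their limit under time varying data.

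Related weight updates occur in two other fields. Adaptive synchronization increases link weights with the disagreement [8], [9]. There the systems are identical and the weights stay bounded, and Shafi and Arcak [9] observe numerically that a bottleneck receives the largest weight. Models of transport networks choose or adapt conductances so as to reduce dissipation under fluctuating loads [10]–[12], but they impose Kirchhoff's equations at every instant. Krishnan and Martínez [13] use primal-dual dynamics with link multipliers to solve a static transport problem. In our setting, the loads are generated by the learning process and no agent solves a network equation.

Our answer has two parts. For arbitrary environments and $\gamma=0$, the worst case disagreement between agents $i$ and $j$ and the worst case regret of agent $i$ are asymptotic to

$$
\rho_4(i,j)\Big(\frac{K}{2\varepsilon}\Big)^{1/4}T^{3/4}
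\qquad\text{and}\qquad
\frac{3\,(L_0\tau_4(i))^{4/3}}{8\,\varepsilon^{1/3}}\,T^{2/3}.
$$

Here $\varepsilon$ is the gain, $K$ and $L_0$ are constants of the costs, and $\rho_4,\tau_4$ are nonlinear resistances of the graph. For stationary environments we identify the limit of the rescaled multipliers. In particular, agents that track independent, identically distributed signals solve, as $\gamma\to0$, the effective resistance problem of Ghosh, Boyd and Saberi [14]. They do so while exchanging only their actions.

Sections II and III describe the problem and the dynamics. Section IV treats arbitrary environments and Section V stationary ones. Section VI gives examples and Section VII concludes.

## II. Online Learning over a Network

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $N\ge2$ agents, with neighborhoods $\mathcal N_i$. At time $t$, agent $i$ plays $x_i(t)\in\mathcal X\subset\mathbb R^n$ and observes a cost $f_{0i}(t,\cdot)$ and a vector of constraints $f_i(t,\cdot)$. These functions form the *environment*. The offline benchmark is

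$$
x^*\in\operatorname*{argmin}_{x\in\mathcal X}\int_0^T\sum_i f_{0i}(t,x)\,dt
\quad\text{s.t.}\quad f_i(t,x)\preceq0\ \ \forall i,\ t\in[0,T].
$$

We work under essentially the hypotheses of [3].

**Assumption 1.** The graph is connected. The set $\mathcal X$ is compact and convex, with diameter $\Delta$.

**Assumption 2.** Costs and constraint components are integrable in $t$ and convex in $x$. Their subgradients at points of $\mathcal X$ have norm at most $L_0$ and $L_f$, respectively.

**Assumption 3.** Some $x^\dagger\in\mathcal X$ satisfies $f_i(t,x^\dagger)\prec0$ for all $i,t$. Moreover, for all $t$,

$$
\sum_i\Big(f_{0i}(t,x^*)-\min_{x\in\mathcal X}f_{0i}(t,x)\Big)\le K .
$$

The constants $L_0,L_f,K$ are positive and do not depend on $T$.

### A. Disagreement, Fit and Regret

Following [3, Definition 1 and Proposition 1], we evaluate the trajectory of agent $i$ against the whole network through

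$$
\mathcal D_T^{ij}=\int_0^T\|x_i-x_j\|\,dt,\qquad
\mathcal F^i_{Tj}=\int_0^Tf_j(t,x_i)\,dt,
$$

$$
\mathcal R^i_T=\int_0^T\sum_k\big(f_{0k}(t,x_i)-f_{0k}(t,x^*)\big)\,dt .
$$

Orient the edges arbitrarily and write $d_eu=u_k-u_l$ for $e=(k,l)$. The graph will enter our bounds through two numbers.

**Definition 1.** For $q>1$, with both maxima taken over $u\in\mathbb R^N$ such that $\|du\|_q^q:=\sum_e|d_eu|^q\le1$, let

$$
\rho_q(i,j)=\max\,(u_i-u_j),\qquad \tau_q(i)=\max\sum_k(u_k-u_i).
$$

By duality, $\rho_q(i,j)$ is the least $\ell_{q/(q-1)}$ norm of a unit flow from $i$ to $j$. Up to a power, this is the resistance studied in [15], and $\rho_2^2$ is the usual effective resistance. If the graph consists of $k$ disjoint paths of length $D$ from $i$ to $j$, then $\rho_4(i,j)=D^{3/4}k^{-1/4}$.

## III. Saddle Point Dynamics with Proximity Constraints

We allow the constraints $\|x_i-x_j\|^p\le\gamma$, with $p\ge1$ and $\gamma\ge0$. The algorithm of [3] has $p=2$, and other proximity functions are suggested in [3, Remark 2]. All multipliers start at zero. The two multipliers that [3] keeps on an edge then coincide, and the Lagrangian is

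$$
\mathcal L=\sum_i\big(f_{0i}(t,x_i)+\lambda_i^\top f_i(t,x_i)\big)+2\sum_e\mu_e\big(\|d_ex\|^p-\gamma\big).
$$

For a fixed gain $\varepsilon>0$, the dynamics are

$$
\begin{aligned}
\dot x_i&=\Pi_{\mathcal X}[x_i,-\varepsilon\mathcal L_{x_i}],\\
\dot\lambda_i&=\Pi_+[\lambda_i,\varepsilon f_i(t,x_i)],\\
\dot\mu_e&=\Pi_+[\mu_e,\varepsilon(\|d_ex\|^p-\gamma)].
\end{aligned}\tag{1}
$$

Here $\mathcal L_x$ is a subgradient of $\mathcal L$. The operators $\Pi_{\mathcal X}$ and $\Pi_+$ project the velocity onto the tangent cone of $\mathcal X$ and of the nonnegative orthant.

It helps to separate the coupling from the other forces. Put $g_i(t,x,\lambda_i)=-\nabla_x(f_{0i}+\lambda_i^\top f_i)(t,x)$, and let $\varepsilon\nu_i$ be the normal vector removed by $\Pi_{\mathcal X}$. Then

$$
\dot x_i=\varepsilon\Big(w_i-2p\sum_{j\in\mathcal N_i}\mu_{ij}\|x_i-x_j\|^{p-2}(x_i-x_j)\Big),\qquad w_i:=g_i-\nu_i.\tag{2}
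$$

We call $w_i$ the *load* on agent $i$. Each scalar multiplier obeys an equation $\dot s=\Pi_+[s,v]$, so

$$
s\dot s=sv,\qquad \dot s\ge v,\qquad (s-\tilde s)\dot s\le(s-\tilde s)v\quad\text{for }\tilde s\ge0.\tag{3}
$$

Solutions are absolutely continuous and satisfy (1) almost everywhere. They are unique: since $\mathcal L$ is convex-concave, the quantity $\|x-x'\|^2+\|\lambda-\lambda'\|^2+2\|\mu-\mu'\|^2$ is nonincreasing along any two of them. As in [3], upper bounds apply whenever a solution exists. Our lower bounds exhibit the solution explicitly.

**Remark 1.** The proof of Proposition 1 in the arXiv version of [3] uses $(\int_0^Ts)^2\le\int_0^Ts^2$, which lacks a factor $T$. The conclusions fail as well. Take $p=2$, two agents, $\mathcal X=[-1,1]$, and

$$
f_{01}=x^2,\qquad f_{02}=0,\qquad f_1=x,\qquad f_2=-1 .
$$

Start from $x_1=0$ and $x_2=c:=\min\{1,\sqrt\gamma\}$. Nothing moves, so $\mathcal D_T^{12}=\mathcal F^2_{T1}=cT$ and $\mathcal R^2_T=c^2T$. Thus $\gamma=0$ is the only fixed tolerance for which sublinear guarantees are possible.

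## IV. Exact Worst Case Performance

The energy argument of [2], [3] gives a budget that is shared by all the multipliers. Let $C_0=N\Delta^2/(2\varepsilon)$, and define

$$
\mathcal R_T^{\rm loc}=\int_0^T\sum_k\big(f_{0k}(t,x_k)-f_{0k}(t,x^*)\big)\,dt .
$$

Assumption 3 gives $\mathcal R_T^{\rm loc}\ge-KT$.

**Lemma 1.** Under Assumptions 1–3, the solutions of (1) satisfy

$$
\mathcal R_T^{\rm loc}+\frac1{2\varepsilon}\|\lambda(T)\|^2+\frac p\varepsilon\|\mu(T)\|^2\le C_0 .
$$

If also $p>1$ and $f_i(t,x^\dagger)\preceq-\sigma\mathbf 1$ for all $i,t$ and some *margin* $\sigma>0$, then $\lambda$ and $w$ are bounded uniformly in time and in $\gamma$.

*Proof.* See Appendix A. ∎

We spend this budget on all the edges jointly.

**Theorem 1 (Guarantees).** Let Assumptions 1–3 hold, with $\gamma=0$, $p\ge1$ and $q=2p$. Define

$$
Z_1=\Big(\frac{(KT+C_0)T^{q-2}}{p\varepsilon}\Big)^{1/q},\qquad
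Z_2=\Big(\frac{L_0\tau_q(i)\,T^{q-2}}{pq\varepsilon}\Big)^{1/(q-1)}.
$$

Then, for all $i\neq j$,

$$
\mathcal D_T^{ij}\le\rho_q(i,j)Z_1,\tag{4}
$$

$$
\max_k(\mathcal F^i_{Tj})_k\le L_f\,\rho_q(i,j)Z_1+\sqrt{2(KT+C_0)/\varepsilon},\tag{5}
$$

$$
\mathcal R^i_T\le(1-1/q)L_0\tau_q(i)Z_2+C_0.\tag{6}
$$

*Proof.* Set $u_k=\mathcal D_T^{ik}$, so that $u_i=0$, and let $Z=\|du\|_q$. The triangle and Hölder inequalities give

$$
|d_eu|\le\int_0^T\|d_ex\|\,dt\le T^{1-1/p}\big(\mu_e(T)/\varepsilon\big)^{1/p}.
$$

Raise this to the power $q$, sum over the edges and apply Lemma 1 to obtain

$$
\mathcal R_T^{\rm loc}+\frac1{2\varepsilon}\|\lambda(T)\|^2+p\varepsilon T^{2-q}Z^q\le C_0.\tag{7}
$$

Hence $Z\le Z_1$, and (4) follows from $u_j\le\rho_q(i,j)Z$.

By (3), $\mathcal F^j_{Tj}\preceq\lambda_j(T)/\varepsilon$, and (7) bounds $\|\lambda(T)\|$. Replacing $x_j$ by $x_i$ adds at most $L_f\mathcal D_T^{ij}$ to each component, which proves (5).

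Finally,

$$
\mathcal R^i_T\le\mathcal R_T^{\rm loc}+L_0\sum_ku_k\le C_0+L_0\tau_q(i)Z-p\varepsilon T^{2-q}Z^q .
$$

The last expression is largest at $Z=Z_2$, where it equals the right side of (6). ∎

We next show that these bounds lose nothing to first order. For this purpose we use the following *reference setting*: $\mathcal X$ is the ball of radius $2a$ about the origin, $n\ge2$, $K\le aL_0$, and all agents start at the origin. We write $x^{(1)},x^{(2)}$ for the first two coordinates and $\mathbf e_1,\mathbf e_2$ for the corresponding unit vectors.

The idea is to give the agents nearly parallel constraints. In direction $\mathbf e_1$, a persistent violation charges the multipliers $\lambda_k$. In direction $\mathbf e_2$, a slight tilt of the constraints uses that charge to hold the agents apart. For a profile $u\in\mathbb R^N$, define

$$
c_k=\sum_{l\in\mathcal N_k}|u_k-u_l|^{q-2}(u_k-u_l).
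$$

These numbers satisfy $\sum_kc_k=0$ and $\sum_kc_ku_k=\|du\|_q^q$.

**Lemma 2.** Consider the reference setting with $\gamma=0$ and $q=2p>2$. Fix $\eta\in(0,1/2)$ and a profile $u$ with $\|du\|_q=1$ and $c_ku_k\ge0$ for all $k$. Let $\delta=\delta(T)>0$ and $P=p\varepsilon T\delta^q$. Suppose that $\delta^2/P\to0$ and that $(1+\eta)^2P\le K$ for large $T$.

Then for large $T$ there is an environment satisfying Assumptions 2 and 3, with one affine constraint per agent, such that:

(a) $x^*=-a\mathbf e_1$ and $x^\dagger=-2a\mathbf e_1$;

(b) $x_k(t)=\theta(t)\delta u_k\mathbf e_2$, where $\theta(t)=\min\{[t-\sqrt T]^+,1\}$;

(c) the costs vanish on $\{x^{(1)}=0\}$, and at $x^*$ they are nonnegative with sum at most $(1+\eta)P$.

*Proof.* See Appendix B. ∎

**Theorem 2 (Sharpness on Every Network).** Consider the reference setting with $\gamma=0$ and $p>1$. Fix a connected graph and agents $i\ne j$. In each of (4)–(6), take the supremum of the left side over all environments on $[0,T]$ that satisfy Assumptions 2 and 3. The ratio of this supremum to the right side tends to $1$ as $T\to\infty$.

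*Proof.* Let $u$ attain $\rho_q(i,j)$, with $u_j=0$. By the Lagrange condition, $c_k=0$ for $k\ne i,j$. Hence $c_iu_i=1$ and all other products $c_ku_k$ vanish. Apply Lemma 2 with $P=K/(1+\eta)^2$. Then

$$
\mathcal D_T^{ij}\sim\rho_q(i,j)\,\delta T\sim(1+\eta)^{-2/q}\rho_q(i,j)Z_1 .
$$

For the fit, give agent $j$ the second constraint $L_f\big((1-\eta)x^{(2)}+\eta x^{(1)}\big)$. It vanishes along $x_j\equiv0$, so its multiplier stays at zero and the trajectory is unchanged. It is negative at $x^*$ and at $x^\dagger$. Along $x_i$ it integrates to $(1-\eta)L_f\mathcal D_T^{ij}$. The square root in (5) is $o(Z_1)$ because $q>2$. Letting $\eta\to0$ settles (4) and (5).

For the regret, let $u$ attain $\tau=\tau_q(i)$, with $u_i=0$. We may assume $u\succeq0$, because $|u|$ is also admissible. The Lagrange condition gives $c_k=1/\tau$ for $k\ne i$. Apply Lemma 2 with $\delta=Z_2/T$, for which $P=L_0\tau\delta/q\to0$. For $t\ge\sqrt T+1$ and each $k$ with $u_k>0$, replace $f_{0k}$ by its maximum with

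$$
L_0\big((1-2\eta)\delta u_k-(1-\eta)x^{(2)}+\eta x^{(1)}\big).
$$

This affine function is negative at $x_k(t)$, so the trajectory is unchanged. For large $T$ it is also negative at $x^*$. Thus costs have only increased, and their values at $x^*$ are the same. It follows that $x^*$ remains optimal and that the assumptions still hold. Agent $i$ stays at the origin, so

$$
\mathcal R^i_T\ge(1-2\eta)L_0\tau\delta\,(T-\sqrt T-1)-(1+\eta)L_0\tau\delta T/q .
$$

Let $T\to\infty$ and then $\eta\to0$. ∎

**Remark 2.** The worst case fit has order $T^{1-1/(2p)}$ for every $p>1$. A tolerance $\gamma(T)$ tuned to the horizon cannot lower this order, as shown at the end of Appendix B. Among the powers, only $p=1$ gives fit $O(\sqrt T)$. For that choice, (6) bounds the global regret by the constant $C_0+L_0^2\tau_2(i)^2/(4\varepsilon)$, a guarantee left out of reach in [3, Remark 1]. Constant regret is also known for a different model with coupled constraints [16]. We do not claim that the constants for $p=1$ are sharp.

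### A. Constraints with a Margin

From now on $p=2$. Let $y_i=x_i-\bar x$ and $b_i=w_i-\bar w$, where bars denote averages over agents. Let $\mathsf L_m$ be the graph Laplacian with edge weights $m$, acting on each coordinate. Equation (2) gives

$$
\dot y=\varepsilon(b-4\mathsf L_\mu y).\tag{8}
$$

The letter $C$ denotes constants independent of time and of $\gamma$. By connectivity, $\|y\|^2\le C\sum_e\|d_ey\|^2$.

**Proposition 1.** Let Assumptions 1–3 hold with a fixed margin $\sigma>0$, and let $\gamma=0$. Then $\|\mu(T)\|$ and $\int_0^T\|y\|^2dt$ are $O(T^{1/3})$. Disagreement and fit are at most $O(T^{2/3})$.

*Proof.* The load is bounded by Lemma 1, and $\int_0^T\|y\|^2dt\le C\|\mu(T)\|$. Multiplying (8) by $y/\varepsilon$ and integrating gives

$$
\frac2\varepsilon\|\mu(T)\|^2\le C_0+\int_0^T\langle b,y\rangle\,dt\le C_0+C\sqrt{T\|\mu(T)\|}.
$$

This proves the first two bounds. The bound on disagreement follows by Cauchy–Schwarz, and the bound on fit follows as in Theorem 1. ∎

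Section VI-B shows that this order is attained.

## V. The Network Learned in Stationary Environments

Let $(S_t)$ be a jointly measurable, measure preserving, ergodic flow on a probability space. We call a process *stationary* if it is a measurable function of $S_t\omega$. Such processes may be discontinuous in time.

**Assumption 4.** The environment is stationary and has a margin $\sigma>0$ at a fixed point $x^\dagger$. On $\mathcal X$, its functions are uniformly bounded and have uniformly Lipschitz gradients.

We compare the network with the centralized dynamics

$$
\dot\xi=\Pi_{\mathcal X}\Big[\xi,\frac\varepsilon N\sum_ig_i(t,\xi,\Lambda_i)\Big],\qquad
\dot\Lambda_i=\Pi_+[\Lambda_i,\varepsilon f_i(t,\xi)].\tag{9}
$$

Comparison with an averaged system is the idea behind blended dynamics [17]. We require that (9) forget its initial condition.

**Assumption 5.** System (9) has a bounded stationary solution $(\xi,\Lambda)$, with $\xi$ at least a fixed positive distance from the boundary of $\mathcal X$. From each initial condition, the solution of (9) approaches it almost surely.

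This hypothesis involves neither the graph nor $\gamma$. Section VI verifies it for random tracking problems.

It also holds for static problems with a strongly convex total cost, an interior optimum and linearly independent active constraint gradients. Indeed, by LaSalle's principle, solutions in a limit set have $\xi\equiv x^*$. Along them, inactive multipliers reach zero and linear independence then determines the others. The limit set therefore contains the saddle point, and convergence follows because (9) is nonexpansive.

The heterogeneity of the agents is described by the bounded stationary process

$$
\beta_i(t)=g_i(t,\xi,\Lambda_i)-\frac1N\sum_kg_k(t,\xi,\Lambda_k).
$$

For weights $m\succeq0$, define

$$
\phi(m)=\mathbb E\sup_z\Big(\langle\beta,z\rangle-2\sum_em_e\|d_ez\|^2\Big)\in[0,\infty].\tag{10}
$$

This function is convex, nonincreasing and lower semicontinuous. For $m\succ0$ it equals $\frac18\mathbb E\langle\beta,\mathsf L_m^+\beta\rangle$, where $\mathsf L_m^+$ is the pseudoinverse. Up to the factor $\frac18$, it is the mean power dissipated when currents $\beta$ enter an electrical network with conductances $m$.

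Write $\operatorname{av}Y=\limsup_{T\to\infty}T^{-1}\int_0^TY\,dt$. The next lemma says that the actual load is close to $\beta$.

**Lemma 3.** Let Assumptions 1–5 hold. There is a deterministic function $r$ with $r(0)=\lim_{\gamma\to0}r(\gamma)=0$ such that, almost surely, for all $\gamma\in[0,1]$,

$$
\sup_t\sqrt\gamma\,\|\mu(t)\|\le C,\qquad
\operatorname{av}\|y\|^2\le C\gamma,\qquad
\operatorname{av}\|b-\beta\|^2\le r(\gamma).
$$

*Proof.* See Appendix C. ∎

We need two more tools. The first is the saddle point inequality of [3, Lemma 1], with a moving reference point. Define

$$
G(y,\mu)=-\langle b(t),y\rangle+2\sum_e\mu_e(\|d_ey\|^2-\gamma).
$$

For absolutely continuous $\tilde y$ and $\tilde\mu\succeq0$, put $W=\frac1{2\varepsilon}\|y-\tilde y\|^2+\frac1\varepsilon\|\mu-\tilde\mu\|^2$. Convexity in $y$, together with (3) and (8), gives

$$
\dot W\le G(\tilde y,\mu)-G(y,\tilde\mu)-\tfrac1\varepsilon\langle y-\tilde y,\dot{\tilde y}\rangle-\tfrac2\varepsilon\langle\mu-\tilde\mu,\dot{\tilde\mu}\rangle.\tag{11}
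$$

The second tool is averaging. If $Y$ is bounded and stationary, then $Y^h(t)=h^{-1}\int_t^{t+h}Y$ is bounded, stationary and Lipschitz in $t$. In mean square, it tends to $Y$ as $h\to0$ and to $\mathbb EY$ as $h\to\infty$. Birkhoff's theorem and integration by parts give, almost surely,

$$
\int_1^Tt^{-\alpha}Y\,dt=(\mathbb EY+o(1))\frac{T^{1-\alpha}}{1-\alpha},\qquad0\le\alpha<1.\tag{12}
$$

Auxiliary parameters below run through countable sequences, so a single null set suffices.

### A. Zero Tolerance

Consider the finite dimensional space of random vectors $U=(U_1,\dots,U_N)$ with $\sum_iU_i=0$ and each $U_i$ in the span of $\beta_1,\dots,\beta_N$. On this space, the function

$$
3\varepsilon\sum_e\big(\mathbb E\|d_eU\|^2\big)^2-\mathbb E\langle\beta,U\rangle
$$

is strictly convex and coercive. Its minimizer $U$ defines a bounded stationary process. The first order condition reads

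$$
4\mathsf L_{m^*}U=\beta,\qquad\text{where } m_e^*:=3\varepsilon\,\mathbb E\|d_eU\|^2.\tag{13}
$$

**Theorem 3 (Limit Network).** Let Assumptions 1–5 hold and let $\gamma=0$. Then $m^*$ is the unique minimizer of $\phi(m)+\|m\|^2/(3\varepsilon)$ over $m\succeq0$. Almost surely,

$$
\frac{\mu(T)}{T^{1/3}}\to m^*,\qquad
\frac{\mathcal D_T^{ij}}{T^{2/3}}\to\frac32\,\mathbb E\|U_i-U_j\| .
$$

*Proof.* By (13), $z=U$ attains the supremum in (10) at $m^*$. Using the same $z$ at any other $m$ gives

$$
\phi(m)\ge\phi(m^*)-\frac2{3\varepsilon}\langle m^*,m-m^*\rangle .
$$

This implies the first claim.

Fix $h>0$ and let $\zeta=(\mathbb E\|U^h-U\|^2)^{1/2}$. Constants $C$ will not depend on $h$. Apply (11) on $[1,T]$ with $\tilde y=t^{-1/3}U^h$ and $\tilde\mu=t^{1/3}m^*$. Expanding the quadratic $G(\cdot,\tilde\mu)$ around $\tilde y$ gives

$$
\frac1\varepsilon\|\mu(T)-\tilde\mu(T)\|^2+2\int_1^T\sum_e\tilde\mu_e\|d_e(y-\tilde y)\|^2dt\le C+I_1+I_2,\tag{14}
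$$

where, by (13),

$$
I_1=\int_1^T\big\langle b-\beta+4\mathsf L_{m^*}(U-U^h)-\dot{\tilde y}/\varepsilon,\ y-\tilde y\big\rangle\,dt,
$$

$$
I_2=2\sum_e\int_1^T(\mu_e-\tilde\mu_e)\,t^{-2/3}Y_e\,dt,\qquad Y_e=\|d_eU^h\|^2-\mathbb E\|d_eU\|^2 .
$$

In $I_1$, the first factor has $L^2[1,T]$ norm at most $(C\zeta+o(1))\sqrt T$. This follows from Lemma 3, from (12), and from $\dot{\tilde y}\to0$. The second factor has norm at most $CT^{1/6}$ by Proposition 1.

In $I_2$ we have $|\mathbb EY_e|\le C\zeta$. By (12), the primitive of $t^{-2/3}Y_e$ is therefore bounded on $[1,T]$ by $(C\zeta+o(1))T^{1/3}$. Both $\mu_e$ and $\tilde\mu_e$ are nondecreasing and at most $CT^{1/3}$, so we can integrate by parts. Altogether, the right side of (14) is at most $(C\zeta+o(1))T^{2/3}$. Letting $h\to0$ proves the convergence of $\mu(T)/T^{1/3}$.

If $m_e^*>0$, then $\int_1^Tdt/\tilde\mu_e\le CT^{2/3}$. Hence (14) and Cauchy–Schwarz give

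$$
\int_1^T\|d_e(y-\tilde y)\|\,dt\le(C\sqrt\zeta+o(1))T^{2/3}.
$$

If $m_e^*=0$, then $d_e\tilde y=0$, and the same integral is at most $\sqrt{T\mu_e(T)/\varepsilon}=o(T^{2/3})$. Sum these bounds along a path from $i$ to $j$. Then evaluate $\int_1^T\|\tilde y_i-\tilde y_j\|\,dt$ by (12) and let $h\to0$. ∎

By (13), $U=0$ only if $\beta=0$. Thus, in every environment of this class with $\beta\ne0$, some pair of agents has disagreement of exact order $T^{2/3}$.

### B. Small Positive Tolerance

With $\gamma>0$, the multipliers stay bounded and the effective price of weight becomes linear. Let

$$
\Phi(m)=\phi(m)+2\sum_em_e ,
$$

and let $\mathcal M$ be its set of minimizers over $m\succeq0$. This set is nonempty and compact. Each of its points minimizes the dissipation $\phi$ among all networks of the same total weight.

**Theorem 4 (Optimal Network Design).** Under Assumptions 1–5, almost surely,

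$$
\lim_{\gamma\downarrow0}\ \limsup_{T\to\infty}\frac1T\int_0^T\operatorname{dist}\big(\sqrt\gamma\,\mu(t),\mathcal M\big)\,dt=0 .
$$

*Proof.* Put $m(t)=\sqrt\gamma\,\mu(t)$. It is bounded by Lemma 3, and $\|\dot m\|\le C\sqrt\gamma$ by (1). Fix $m^\circ\in\mathcal M$ and $\eta,h\in(0,1)$. Set

$$
A(t)=\tfrac14\mathsf L^+_{m(t)+\eta\mathbf 1},\qquad
\tilde y=\sqrt\gamma\,A\beta^h,\qquad
\tilde\mu=(m^\circ+\eta\mathbf 1)/\sqrt\gamma .
$$

Then $\|A\|\le C_\eta$ and $\|\dot A\|\le C_\eta\sqrt\gamma$. Consequently $\|\dot{\tilde y}\|\le C_{\eta,h}\sqrt\gamma$ and $\operatorname{av}\|y-\tilde y\|\le C_\eta\sqrt\gamma$. Averaging (11) in time and using $W\ge0$ gives

$$
\operatorname{av}\frac{-G(\tilde y,\mu)}{\sqrt\gamma}\le\operatorname{av}\frac{-G(y,\tilde\mu)}{\sqrt\gamma}+C_{\eta,h}\sqrt\gamma.\tag{15}
$$

Maximizing over $y$ bounds the integrand on the right by

$$
\tfrac18\langle b,\mathsf L^+_{m^\circ+\eta\mathbf 1}b\rangle+2\sum_e(m_e^\circ+\eta).
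$$

By Lemma 3 and the monotonicity of $\phi$, its average is at most $\min\Phi+2\eta|\mathcal E|+C_\eta\sqrt{r(\gamma)}$.

On the left we use $A\mathsf L_mA\preceq A/4$. Define the mean zero processes $Y_{kl}=\beta_k^\top\beta_l-\mathbb E\beta_k^\top\beta_l$. Then

$$
\begin{aligned}
\frac{-G(\tilde y,\mu)}{\sqrt\gamma}
&\ge\langle b,A\beta^h\rangle-\tfrac12\langle\beta^h,A\beta^h\rangle+2\sum_em_e\\
&\ge\Phi(m+\eta\mathbf 1)-2\eta|\mathcal E|+\tfrac12\sum_{k,l}A_{kl}Y_{kl}-C_\eta\big(\|b-\beta\|+\|\beta^h-\beta\|\big).
\end{aligned}
$$

Because $A$ varies slowly, shifting $Y_{kl}$ in time by $s\in[0,H]$ changes $\int_0^TA_{kl}Y_{kl}\,dt$ by at most $C_\eta H(1+\sqrt\gamma\,T)$. Averaging over $s$ gives

$$
\limsup_{T\to\infty}\frac1T\Big|\int_0^TA_{kl}Y_{kl}\,dt\Big|\le C_\eta\big(\mathbb E|Y_{kl}^H|+H\sqrt\gamma\big).
$$

Insert these estimates in (15). Let $\gamma\to0$, and then $h\to0$ and $H\to\infty$. We obtain

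$$
\limsup_{\gamma\to0}\operatorname{av}\big[\Phi(m(t)+\eta\mathbf 1)-\min\Phi\big]\le4\eta|\mathcal E| .
$$

The points $m(t)+\eta\mathbf 1$ lie in a fixed compact set. By lower semicontinuity, for each $s>0$ there is $c_s>0$ such that $\Phi-\min\Phi\ge c_s$ on the part of this set at distance at least $s$ from $\mathcal M$. The upper limit as $\gamma\to0$ of the average in the theorem is therefore at most $s+C\eta/c_s+C\eta$. Let $\eta\to0$ and then $s\to0$. ∎

## VI. Examples

Suppose that agent $i$ tracks a signal $z_i(t)$, with cost $f_{0i}=\frac12\|x-z_i(t)\|^2$ and constraint $f_i\equiv-1$. Let the signals be stationary, with values in a compact convex subset of the interior of $\mathcal X$. The primal equation in (9) is a contraction, and Assumption 5 holds with

$$
\xi(t)=\varepsilon\int_0^\infty e^{-\varepsilon s}\,\bar z(t-s)\,ds,\qquad\Lambda=0,\qquad\beta_i=z_i-\bar z .
$$

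### A. Independent Signals

Let $z_1(t),\dots,z_N(t)$ be independent and identically distributed, with $\mathbb E\|z_i-\mathbb Ez_i\|^2=v>0$. Then

$$
\phi(m)=\frac{v}{8N}R_{\rm tot}(m),
$$

where $R_{\rm tot}$ is the sum of all pairwise effective resistances. For connected weights it equals $N\operatorname{tr}\mathsf L_m^+$. By Theorem 4, the rescaled multipliers approach weights that minimize $R_{\rm tot}$ for their total weight. This is the problem solved by centralized convex optimization in [14].

Suppose that $e$ is a bridge separating $k$ agents from the other $N-k$. Its weight enters $R_{\rm tot}$ only through the term $k(N-k)/m_e$. In the senses of Theorems 4 and 3, respectively,

$$
\sqrt\gamma\,\mu_e\to\frac14\sqrt{\frac{v\,k(N-k)}N},\qquad
\mu_e(t)\sim\Big(\frac{3\varepsilon v\,k(N-k)}{16N}\,t\Big)^{1/3}.
$$

These are exact counterparts, for heterogeneous agents, of the bottleneck effect observed in [9].

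### B. Static Signals

Let $\mathcal X=[-2,2]$, $z_i=1$, $z_j=-1$, and $z_k=0$ otherwise. Thomson's principle gives

$$
\phi(m)=\tfrac18\min_J\sum_eJ_e^2/m_e ,
$$

where $J$ ranges over unit flows from $i$ to $j$. Minimizing first over $m$ shows that $\mathcal M$ consists of the vectors $|J|/4$, with $J$ a unit flow of least $\ell_1$ norm. For small $\gamma>0$, the weight thus concentrates on shortest paths.

For $\gamma=0$, the same calculation gives $m_e^*=(3\varepsilon J_e^2/16)^{1/3}$, where $J$ is now the unit flow of least $\ell_{4/3}$ norm. Since $U_i-U_j=\langle\beta,U\rangle=2\phi(m^*)$, Theorem 3 yields

$$
\mathcal D_T^{ij}\sim\tfrac32(12\varepsilon)^{-1/3}\rho_4(i,j)^{4/3}\,T^{2/3}.
$$

With two agents started at zero, symmetry gives $x_i=-x_j\ge0$. Giving agent $j$ the constraint $x\le0$ leaves the trajectory unchanged and makes $\mathcal F^i_{Tj}=\mathcal D_T^{ij}/2$. Hence the order in Proposition 1 is attained by a single static environment.

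## VII. Conclusion

We described the network built by proximity multipliers and the disagreement that it leaves. In arbitrary environments, one energy budget determines the worst case disagreement, fit and regret on every graph, including their leading constants. The extremal environments depend on the horizon. In smooth stationary environments with stable centralized dynamics, the rescaled multipliers approach networks of minimum dissipation. The price of weight is quadratic at zero tolerance and linear at small positive tolerance. We have not obtained convergence rates for these two limits.

## Appendix

### A. Proof of Lemma 1

For $\tilde x\in\mathcal X$, let $V=\frac1{2\varepsilon}\big(\sum_i\|x_i-\tilde x\|^2+\|\lambda\|^2\big)$. Differentiate using (2) and (3). Convexity and $\langle\nu_i,x_i-\tilde x\rangle\ge0$ give

$$
\dot V\le\sum_i\big(f_{0i}(t,\tilde x)-f_{0i}(t,x_i)+\lambda_i^\top f_i(t,\tilde x)\big)-2p\sum_e\mu_e\|d_ex\|^p .
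$$

Take $\tilde x=x^*$. Then $\lambda_i^\top f_i(t,x^*)\le0$, and (3) gives $\mu_e\|d_ex\|^p\ge\mu_e\dot\mu_e/\varepsilon$. Integration and $V(0)\le C_0$ prove the first claim.

Under a margin, take $\tilde x=x^\dagger$ to obtain $\dot V\le NL_0\Delta-\sigma\|\lambda\|$. Since $V\le C_0+\|\lambda\|^2/(2\varepsilon)$, the value of $V$ never exceeds $C_0+(NL_0\Delta/\sigma)^2/(2\varepsilon)$. Thus $\lambda$ and $g_i$ are bounded.

Finally, $\nu_i$ is the projection of $g_i+s_i$ onto the normal cone, where the coupling force $s_i$ is a nonnegative combination of the vectors $x_j-x_i$. Hence $\langle\nu_i,s_i\rangle\le0$, and

$$
\|\nu_i\|^2=\langle\nu_i,g_i+s_i\rangle\le\|\nu_i\|\,\|g_i\| .
$$

Therefore $\|w_i\|\le2\|g_i\|$. ∎

### B. Proof of Lemma 2

We prescribe the trajectory and then construct an environment that produces it. Let $t_0=\sqrt T$, $\chi(t)=\min\{t/t_0,1\}$ and $\Theta(t)=\int_0^t\theta^p$. Along the trajectory in (b), we have $\mu_e=\varepsilon\Theta\delta^p|d_eu|^p$. Equation (2) then requires the load $w_k=h_k\mathbf e_2$, where

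$$
h_k=\dot\theta\,\delta u_k/\varepsilon+2p\varepsilon\,\Theta\,\theta^{p-1}\delta^{q-1}c_k .
$$

Define

$$
\kappa_k=\frac Pa\Big(c_ku_k+\frac\eta N\Big),\qquad
\ell_k(t)^2=2\varepsilon\int_0^t\big(a\chi\kappa_k-h_k\theta\delta u_k\big)\,ds,
$$

and take the environment

$$
f_{0k}(t,x)=\chi\kappa_k\max\{-x^{(1)},-\eta a\},\qquad
f_k(t,x)=\frac{\chi\kappa_k(x^{(1)}+a)-h_kx^{(2)}}{\ell_k}.
$$

*The constraints are well defined and Lipschitz.* For $t<t_0$ we have $h_k=0$ and $\ell_k^2=\varepsilon a\kappa_kt^2/t_0$. The gradient of $f_k$ is then the constant vector $\sqrt{\kappa_k/(\varepsilon at_0)}\,\mathbf e_1$, which tends to zero as $T\to\infty$. We define $f_k(0,\cdot)$ by continuity.

For $t\ge t_0$, integration gives

$$
\ell_k^2=2\varepsilon a\kappa_k(t-t_0/2)-\theta^2\delta^2u_k^2-2\varepsilon\frac PT\Theta^2c_ku_k .
$$

Since $\Theta^2\le T(t-t_0/2)$ and $c_ku_k\ge0$, for large $T$ we get

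$$
\ell_k^2\ge\frac{\varepsilon\eta Pt}N-\delta^2u_k^2\ge\frac{\varepsilon\eta Pt}{2N}.
$$

Consequently,

$$
\|\nabla f_k\|^2\le C\,\frac{P^2+\delta^2+t^2\delta^{2q-2}}{Pt}
\le C\Big(\frac P{t_0}+\frac{\delta^2}{Pt_0}+\delta^{q-2}\Big).
$$

This tends to zero, because $P\le K$, $\delta^2/P\to0$ and $q>2$. The constraints are therefore $L_f$-Lipschitz for large $T$.

*The prescribed trajectory solves (1).* It lies in the interior of $\mathcal X$ for large $T$. Take $\lambda_k=\ell_k$. The definitions give $\ell_k(0)=0$ and $\dot\ell_k=\varepsilon f_k(t,x_k)$. The load is

$$
w_k=\chi\kappa_k\mathbf e_1-\ell_k\nabla f_k=h_k\mathbf e_2,
$$

as required. Uniqueness proves (b).

*The remaining assumptions hold.* Since $a\sum_k\kappa_k=(1+\eta)P$, we obtain (c), and also $\kappa_k\le K/a\le L_0$. Every constraint vanishes at $-a\mathbf e_1$ and is negative at $-2a\mathbf e_1$. At time $T$ we have $\sum_kh_k=0$, so

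$$
\sum_k\ell_k(T)f_k(T,x)=(x^{(1)}+a)\sum_k\kappa_k .
$$

Every feasible point therefore has $x^{(1)}\le-a$, and $-a\mathbf e_1$ is optimal. This proves (a). The gap in Assumption 3 is at most $(1+\eta)a\sum_k\kappa_k=(1+\eta)^2P\le K$. ∎

For Remark 2, let $u$ be the normalized indicator of agent $i$, let $P=K/(1+\eta)^2$, and allow any $\gamma\ge0$. Along the same prescribed trajectory, a positive tolerance only decreases each $\mu_e$. Redefine $h_k$ and $\ell_k$ using these smaller multipliers. The upper bound on $|h_k|$, the lower bound on $\ell_k$ and the identity $\sum_kh_k(T)=0$ all persist. The proof of Theorem 2 then gives disagreement and fit of order $T^{1-1/q}$, uniformly in $\gamma$.

### C. Proof of Lemma 3

For $\gamma=0$, the first bound is trivial and the second follows from Proposition 1. For $\gamma>0$, set $M=\gamma^{-1/2}$ and

$$
Q=\frac1{2\varepsilon}\|y\|^2+\frac2\varepsilon\|\mu-M\mathbf 1\|^2 .
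$$

By (3), (8), connectivity and the boundedness of $b$,

$$
\dot Q\le\langle b,y\rangle-4M\sum_e\|d_ey\|^2+4\gamma\sum_e(M-\mu_e)\le C\sqrt\gamma-4\gamma\|\mu\| .
$$

Thus $Q$ can increase only while $\|\mu\|\le CM$. Since $Q(0)\le CM^2$, we have $Q\le CM^2$ at all times, which is the first bound. The second follows from $\int_0^T\|d_ey\|^2dt\le\gamma T+\mu_e(T)/\varepsilon$.

For the third bound, convexity gives

$$
\langle x-x',g_i(t,x,\lambda_i)-g_i(t,x',\lambda_i')\rangle+(\lambda_i-\lambda_i')^\top\big(f_i(t,x)-f_i(t,x')\big)\le0.\tag{16}
$$

Hence (9) is nonexpansive for the squared norm $N\|\xi\|^2+\|\Lambda\|^2$. By Lemma 1, $(\bar x,\lambda)$ stays in a fixed compact set $\mathcal K$.

Consider the solutions of (9) that start in $\mathcal K$ at time $t-H$. Let $\pi_H(t)$ be their largest squared distance from the stationary solution at time $t$. This process is stationary and bounded uniformly in $H$. Apply Assumption 5 to finite nets of $\mathcal K$. Nonexpansiveness and dominated convergence then give $\mathbb E\pi_H\to0$ as $H\to\infty$.

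Fix $t\ge H$, and let $(\xi',\Lambda')$ solve (9) starting from $(\bar x,\lambda)$ at time $t-H$. It is bounded, by nonexpansiveness. For every $i$, its primal equation can be written as

$$
\dot\xi'=\varepsilon\big(g_i(s,\xi',\Lambda_i')-\nu'-\beta_i'\big).
$$

Here $\nu'$ is normal to $\mathcal X$ at $\xi'$, and the vectors $\beta_i'$ are bounded and sum to zero. By (2), (3), (16) and the monotonicity of normal cones,

$$
\frac1{2\varepsilon}\frac d{ds}\Big(\sum_i\|x_i-\xi'\|^2+\|\lambda-\Lambda'\|^2\Big)
\le\langle y,\beta'\rangle-4\sum_e\mu_e\|d_ey\|^2\le C\|y\| .
$$

Integrating and using the triangle inequality, we find at time $t$ that

$$
\sum_i\|x_i-\xi\|^2+\|\lambda-\Lambda\|^2\le2\pi_H(t)+2\|y(t-H)\|^2+C\int_{t-H}^t\|y\|\,ds .
$$

A constant multiple of the left side bounds $\|b-\beta\|^2$. Indeed, $g_i$ is Lipschitz on bounded sets. Moreover, $\nu_i$ is bounded, and it vanishes unless $x_i$ is on the boundary, in which case $\|x_i-\xi\|$ is bounded below. Taking time averages yields

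$$
\operatorname{av}\|b-\beta\|^2\le r(\gamma):=C\inf_{H=1,2,\dots}\big(\mathbb E\pi_H+H\sqrt\gamma\big).
$$

This function has the required properties. ∎
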